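\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{fullpage}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{fact}[lemma]{Fact}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{example}[lemma]{Example}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\newcommand{\trans}{\top}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\oX}{\overline{X}}
\newcommand{\oP}{\overline{P}}
\newcommand{\op}{\overline{p}}
\newcommand{\qede}{\hfill$\Diamond$}

\title{Generic Regularity and Irregularity in Low-Rank Distance Matrix Reconstruction}
\author{Claude}
\date{Autonomous unpublished manuscript}

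\begin{document}

\maketitle

\begin{abstract}
We study the problem of finding a positive semi-definite matrix of rank at most $s$ from linear measurements of a generic such matrix of rank $r\leq s$. For every measurement map, the problem is linearly regular at almost every true solution, provided that $s=r$ or that the true solution is isolated. Without this proviso, regularity can fail exponentially, even for Euclidean distance matrix completion. For all $s>r\geq1$ with $(r,s)\neq(1,2)$, and infinitely many $n$, we construct an observation pattern on $n$ points and an open set of configurations in $\R^r$ at which no H\"older error bound has exponent greater than $2^{-(n-r-1)/9}$. It follows that generic frameworks, in every dimension, can have singularity degree linear in $n$. On these instances, and from suitable starting points, alternating projections and the Douglas--Rachford method need doubly exponentially many iterations to come within a fixed distance of a solution.
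\end{abstract}

\section{Introduction}
Local convergence theory for projection methods assumes that the constraint sets meet regularly at a solution \cite{HL,Phan}. In a reconstruction problem the solution is unknown, and so one would like regularity to hold for almost every object being reconstructed. This does not follow from results about generic right-hand sides, such as \cite{AHO}. Redundant measurements of a low-rank matrix lie in a proper algebraic subset of the data space, however generic the matrix may be.

Tam \cite{Tam} computed the normal cone to the set of positive semi-definite matrices of rank at most $s$, used it to characterize strong regularity in low-rank Euclidean distance matrix reconstruction, and asked whether this condition holds generically. He also noted that one may prescribe an upper bound $s$ in place of the true rank $r$ \cite[Rem.~5.4]{Tam}. As we explain in Remark~\ref{re:strong}, strong regularity fails for generic uniquely solvable instances with at least $r+2$ points. The question of substance is therefore whether an \emph{error bound} holds generically. It is difficult when $s>r$, because the true solution is then a singular point of the constraint set.

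The known results concern the two extreme values of $s$. For $s=r$, the constant rank argument of Asimow and Roth \cite{AR} applies. When the rank constraint is dropped, the problem is a semi-definite program, and its error bounds are governed by Sturm's \emph{singularity degree} \cite{Sturm}. Gortler and Thurston \cite{GT} proved that this degree is at most one for generic data if the program has a unique solution. Wang and Wolkowicz \cite{WW} bounded it for generic planar frameworks obtained by adding edges to a Laman graph. In the other direction, Connelly and Gortler \cite{CG} and Tanigawa \cite{Tanigawa} gave completion problems of higher singularity degree, growing linearly with the size in the latter case, for specially chosen data. To our knowledge, no generic framework of singularity degree greater than one has appeared in the literature.

\bigskip

Here we treat all rank bounds. First, for every linear measurement map and almost every true solution, the tangent cone to the solution set is the intersection of the tangent cones to the constraints (Theorem~\ref{th:tangent}). Linear regularity is generic whenever $s=r$ or the true solution is isolated (Theorem~\ref{th:regular}).

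Our main result is that, in the remaining situation, genericity gives essentially no protection (Theorem~\ref{th:main}). Let $s>r\geq 1$ and $(r,s)\neq(1,2)$. For every $\ell$ we construct a graph on at most $9\ell+r+1$ vertices, and a configuration in $\R^r$, at which no error bound has exponent greater than $2^{-\ell}$. This persists when every point is moved arbitrarily within a radius that depends only on $r$. Almost all of these instances are uniquely solvable and linearly regular when the rank bound is $r$. In the plane and in space, an overestimate of the rank by one can thus change the exponent from $1$ to an exponentially small number. The construction also shows that the largest singularity degree of a generic framework on $n$ vertices is of order $n$, in every fixed dimension (Corollary~\ref{cor:sd}).

\bigskip

Section~\ref{sec:prelim} collects notation and known facts. Generic regularity is proved in Section~\ref{sec:regular}, and the irregular families are constructed in Section~\ref{sec:irregular}. Section~\ref{sec:application} gives the consequences for semi-definite relaxations, random configurations and projection methods.

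\section{Preliminaries and Notation}\label{sec:prelim}
The space $\Sym^m$ of real symmetric matrices carries the trace inner product and the Frobenius norm. We write
$$\cS_s:=\{X\in\Sym^m:X\succeq0,\ \rank X\leq s\}.$$
For a closed set $\Omega$, the (set-valued) projection and reflection are $P_\Omega$ and $R_\Omega:=2P_\Omega-I$. The \emph{tangent cone} $T_\Omega(\oX)$ consists of the limits of $(X_k-\oX)/t_k$ with $X_k\in\Omega$ and $t_k\downarrow0$.

A pair of closed sets $\{C_1,C_2\}$ is \emph{H\"older regular with exponent $\gamma\in(0,1]$} at $\oX\in C_1\cap C_2$ if there is a $\kappa>0$ such that
\begin{equation}\label{eq:holder}
\dist(X,C_1\cap C_2)\leq\kappa\max\{\dist(X,C_1),\dist(X,C_2)\}^\gamma
\end{equation}
for all $X$ near $\oX$. For $\gamma=1$ this is \emph{linear regularity}, also called subtransversality. By the triangle inequality it suffices to verify \eqref{eq:holder} for $X\in C_2$. The property is preserved by linear isomorphisms.

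We consider two feasibility problems. The first is given by a linear map $\cA$ on $\Sym^m$ and a matrix $\oP\in\R^{m\times r}$, where $1\leq r\leq\min\{s,m\}$:
\begin{equation}\label{eq:sdp}
\oX:=\oP\,\oP^\trans,\qquad C_1:=\{X\in\Sym^m:\cA X=\cA\oX\},\qquad C_2:=\cS_s.
\end{equation}

The second is the distance problem of \cite[\S5.2]{Tam}. Let $G$ be a graph on $n=m+1$ vertices. A \emph{configuration} $q$ assigns a point $q_v$ of a Euclidean space to each vertex, the pair $(G,q)$ is a \emph{framework}, and $D(q):=(\|q_v-q_w\|^2)_{v,w}$. Fix $V\in\R^{n\times m}$ whose columns are an orthonormal basis of $(1,\dots,1)^\perp$, and put $\widehat X:=-V^\trans XV$. Given a configuration $p$ in $\R^r$, set $\oX:=D(p)$ and
\begin{equation}\label{eq:edm}
\begin{split}
C_1&:=\{X\in\Sym^n:X\geq0,\ \diag X=0,\ X_{vw}=\oX_{vw}\text{ for all edges }vw\},\\
C_2&:=\{X\in\Sym^n:\widehat X\in\cS_s\}.
\end{split}
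\end{equation}

\begin{fact}[Distance matrices \cite{Schoenberg}]\label{fact:edm}
The members of $C_2$ with zero diagonal are the matrices $D(q)$ with $q$ a configuration in $\R^s$. The positive eigenvalues of $\widehat{D(q)}$ are twice those of the scatter matrix $\sum_v(q_v-\mu)(q_v-\mu)^\trans$, where $\mu$ is the centroid of $q$.
\end{fact}

\begin{remark}[Relation between the two problems]\label{re:transfer}
Suppose the points $p_v$ are distinct, so that the constraint $X\geq0$ is redundant near $\oX$. The map $X\mapsto(\widehat X,\diag X)$ is a linear isomorphism onto $\Sym^m\times\R^n$. Locally, it carries the sets in \eqref{eq:edm} to $C_1'\times\{0\}$ and $\cS_s\times\R^n$, where $\{C_1',\cS_s\}$ is of the form \eqref{eq:sdp}. Here $\cA$ depends only on $G$, and $\oP$ is a surjective linear function of $p$. The two pairs are H\"older regular with the same exponents.
\qede\end{remark}

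The \emph{singularity degree} of a feasible system $\cA X=b$, $X\succeq0$ is the least number of facial reduction steps needed to reach the smallest face of $\Sym^m_+$ containing its solutions. That of a framework is the singularity degree of the system in Remark~\ref{re:transfer}.

\begin{fact}[Sturm's error bound \cite{Sturm}]\label{fact:sturm}
If $s\geq m$, the pair \eqref{eq:sdp} is H\"older regular with exponent $2^{-d}$, where $d\leq m$ is the singularity degree.
\end{fact}

\begin{fact}[Hardt triviality {\cite[Th.~9.3.2]{BCR}}]\label{fact:hardt}
Let $\pi:\mathcal T\to\R^N$ be a continuous semi-algebraic map on a semi-algebraic set. There is a finite partition of $\R^N$ into semi-algebraic sets $B$ such that each $\pi^{-1}(B)$ is homeomorphic to a product $B\times F$, with $\pi$ corresponding to the projection onto $B$.
\end{fact}

A graph is \emph{generically globally rigid in $\R^r$} if, for almost every $p$, Problem~\eqref{eq:edm} with $s=r$ has only one solution. We use the following standard criteria.

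\begin{fact}[Generic global rigidity \cite{Connelly,CW,JJ}]\label{fact:ggr}
Two-connected graphs are generically globally rigid in $\R$, and $K_{4,4}$ is generically globally rigid in $\R^2$. In $\R^r$ the property is preserved by adding an edge, by adding a vertex of degree at least $r+1$, and by taking the union of two such graphs with at least $r+1$ common vertices. In $\R^2$, for graphs with at least four vertices, it is preserved by a $1$-extension, that is, by subdividing an edge and joining the new vertex to a third vertex. Adding a vertex adjacent to all others carries the property from $\R^r$ to $\R^{r+1}$.
\end{fact}

\section{Generic Regularity}\label{sec:regular}
We begin by explaining why we work with error bounds.

\begin{remark}[Strong regularity excludes unique solvability]\label{re:strong}
Let $s=r$, and let the points $p_v$ be distinct and affinely span $\R^r$. By \cite[Th.~5.12]{Tam}, the pair \eqref{eq:edm} is strongly regular exactly when no non-zero symmetric matrix, supported on the diagonal and the edges, annihilates both $(1,\dots,1)$ and the coordinate vectors of $p$. Such matrices are the \emph{equilibrium stresses} of rigidity theory. By Hendrickson's theorem \cite{Hendrickson}, a generic uniquely solvable instance with $n\geq r+2$ is redundantly rigid, and so has a non-zero stress.
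\qede\end{remark}

The next formula is well known. We include its short proof.

\begin{lemma}[Tangent cone to $\cS_s$]\label{lem:tangent}
If $P\in\R^{m\times r}$ has rank $r\leq s$, then
$$T_{\cS_s}(PP^\trans)=\{PU^\trans+UP^\trans+YY^\trans:U\in\R^{m\times r},\ Y\in\R^{m\times(s-r)}\}.$$
\end{lemma}
\begin{proof}
The curves $(P+tU)(P+tU)^\trans+tYY^\trans$ give the inclusion ``$\supseteq$''. Conversely, let $PP^\trans+t_kH_k\in\cS_s$ with $t_k\downarrow0$ and $H_k\to H$. Write matrices in block form with respect to the range of $P$ and its orthogonal complement. The Schur complement of the first block is $t_k(H_k)_{22}+O(t_k^2)$, and is positive semi-definite of rank at most $s-r$. Hence so is $H_{22}$. Every symmetric matrix with vanishing $(2,2)$ block is of the form $PU^\trans+UP^\trans$.
\end{proof}

To integrate a tangent direction we use the averaging identity from rigidity theory (see \cite{CW}). On its own, this identity produces two matrices with equal measurements, neither of which need be $\oX$. A fixed point argument makes one of them equal to $\oX$.

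\begin{theorem}[Generic tangent cone formula]\label{th:tangent}
For every $\cA$, $r$ and $s$ there is an open subset of $\R^{m\times r}$, with null complement, such that for all $\oP$ in this set the pair \eqref{eq:sdp} satisfies
$$T_{C_1\cap\cS_s}(\oX)=\ker\cA\cap T_{\cS_s}(\oX).$$
\end{theorem}
\begin{proof}
Apply Fact~\ref{fact:hardt} to the projection $(P,U,Y)\mapsto P$ of
$$\mathcal T:=\{(P,U,Y):\cA(PU^\trans+UP^\trans+YY^\trans)=0\}.$$
Let $\oP$ have rank $r$ and lie in the interior of a set of the partition. Such matrices form an open set with null complement.

Only ``$\supseteq$'' needs proof. By Lemma~\ref{lem:tangent}, a matrix $H\in\ker\cA\cap T_{\cS_s}(\oX)$ is represented by a point of $\mathcal T$ over $\oP$. By triviality, this point lies on a continuous section $P\mapsto(P,U(P),Y(P))\in\mathcal T$, defined on a closed ball about $\oP$. For small $t>0$, the map $P\mapsto\oP+\frac t2U(P)$ sends the ball into itself. By Brouwer's theorem it has a fixed point $P_t$, and $P_t\to\oP$ as $t\downarrow0$. Put $U_t:=U(P_t)$, $Y_t:=Y(P_t)$ and
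$$X_t:=\left(P_t+\tfrac t2U_t\right)\left(P_t+\tfrac t2U_t\right)^\trans+tY_tY_t^\trans\in\cS_s.$$
Since $\oP=P_t-\frac t2U_t$, we have
$$X_t-\oX=t\left(P_tU_t^\trans+U_tP_t^\trans+Y_tY_t^\trans\right)\in\ker\cA.$$
Thus $X_t\in C_1\cap\cS_s$ and $(X_t-\oX)/t\to H$.
\end{proof}

\begin{theorem}[Generic linear regularity]\label{th:regular}
Fix $\cA$, $r$ and $s$. For almost every $\oP$ the following holds: if $s=r$, or if $\oX$ is an isolated point of $C_1\cap C_2$, then the pair \eqref{eq:sdp} is linearly regular at $\oX$. The same is true of the pair \eqref{eq:edm}, for every graph and almost every $p$.
\end{theorem}
\begin{proof}
Take $\oP$ as in Theorem~\ref{th:tangent} and suppose $\oX$ is isolated. Then $\ker\cA\cap T_{\cS_s}(\oX)=\{0\}$. If $X_k\to\oX$ in $\cS_s\setminus\{\oX\}$ and $\dist(X_k,C_1)/\|X_k-\oX\|\to0$, then a cluster point of $(X_k-\oX)/\|X_k-\oX\|$ would be a non-zero member of this intersection. Hence $\|X-\oX\|\leq\kappa\dist(X,C_1)$ for some $\kappa$ and all $X\in\cS_s$ near $\oX$.

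For $s=r$ we argue as in \cite{AR}. Almost every $\oP$ has rank $r$ and has a neighbourhood on which the derivative of $F(P):=\cA(PP^\trans)$ has constant rank. The constant rank theorem gives $\dist(P,F^{-1}(F(\oP)))\leq\kappa\|F(P)-F(\oP)\|$ near $\oP$. Every $X\in\cS_r$ near $\oX$ is $PP^\trans$ for some $P$ near $\oP$, and \eqref{eq:holder} follows with $\gamma=1$.

The last assertion follows from Remark~\ref{re:transfer}.
\end{proof}

For $s=m$, the equality $\ker\cA\cap T_{\cS_s}(\oX)=\{0\}$ yields, by separation, a positive semi-definite matrix of rank $m-r$ in the range of $\cA^*$ which annihilates $\oX$. This is the certificate of Gortler and Thurston \cite{GT}, so Theorem~\ref{th:regular} extends their result to all rank bounds.

For unrestricted measurement maps it is easy to see that isolation is needed when $s>r$, since a system of Sturm's type \cite{Sturm} can be placed in a Schur complement.

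\begin{example}\label{ex:sturm}
Let $s>r$ and $m=r+\ell+2$, and label the last $\ell+2$ indices by $0,1,\dots,\ell,*$. Let $\cA$ record the first $r$ rows, the entry $X_{00}$, and $X_{k+1,k+1}-X_{k*}$ for $0\leq k<\ell$. If the leading $r\times r$ block of $\oX$ is invertible, every solution is $\oX+\diag(0,S)$ with $S\succeq0$, and inductively $S_{kk}=S_{k*}=0$ for $0\leq k\leq\ell$. Now take $S=uu^\trans$ with $u_*=\tau$ and $u_k=\tau\omega^{2^{\ell-k}}$. Only one equation is violated, by $\tau^2\omega^{2^{\ell+1}}$, whereas $S_{\ell*}=\tau^2\omega$. So no exponent greater than $2^{-\ell-1}$ is possible.
\qede\end{example}

In this example the degeneracy is built into the coefficients of $\cA$. A completion problem has no coefficients to choose, and for a generic configuration there are no special positions to exploit. Any degeneracy must come from the graph.

\section{Irregularity on Open Sets}\label{sec:irregular}
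This section is devoted to the proof of our main result.

\begin{theorem}[Exponentially small exponents]\label{th:main}
Let $1\leq r<s$ with $(r,s)\neq(1,2)$. There are constants $\delta,c\in(0,1/4]$, depending only on $r$, with the following property. For each $\ell\geq1$ there exist a graph $G$ with $n\leq9\ell+r+1$ vertices, generically globally rigid in $\R^r$, and a configuration $\op$ in $[-4,4]^r$, such that whenever
$$\max_v\|p_v-\op_v\|<\delta,$$
the pair \eqref{eq:edm} is not H\"older regular at $D(p)$ with any exponent $\gamma>2^{-\ell}$.

More precisely, for each such $p$ and all $\tau,\omega\in(0,\delta]$, there is a distance matrix $X=X_{\tau,\omega}\in C_2$ such that:
\begin{enumerate}[(a)]
\item $X$ agrees with $D(p)$ on all edges but one, where the error is at most $\tau^2\omega^{2^\ell}$;
\item $\dist(X,C_1\cap C_2)\geq c\tau^2\omega$;
\item the least positive eigenvalue of $\widehat X$ is at least $c\tau^2$;
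\item $X_{\tau,\omega}\to D(p)$ as $\tau\to0$, uniformly in $\omega$.
\end{enumerate}
One choice of $G$ and $\op$, with $n=8\ell+r+1$, serves for all $s\geq r+2$.
\end{theorem}

The graph is a chain of $\ell$ copies of a small graph, which we call an \emph{amplifier}. An amplifier has two distinguished non-edges, its \emph{input} and its \emph{output}. If the input has the correct length then so does the output, but an error of order $\omega^2$ in the input permits an error $\omega$ in the output.

\subsection{Two Amplifiers}
The indices $i,j$ range over $\{+1,-1\}$ and are abbreviated to signs. Both amplifiers contain eight vertices $a_i,a_i',b_j,b_j'$ and seven edges called \emph{bars}, namely all pairs $a_ib_j$ and $a_i'b_j'$ except $a_-b_-$. The input is $a_+a_+'$ and the output is $a_-b_-$. We also specify a base configuration $\op$, a number $e$ of spare dimensions, some vertex sets called \emph{blocks}, two ordered \emph{ports}, and a \emph{frame}.

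\medskip\noindent
\emph{Type I} ($r=1$, $e=2$). There are two more vertices, the \emph{hubs} $o_a$ and $o_b$. The four blocks are $\{o_a,a_i,a_i'\}$ and $\{o_b,b_j,b_j'\}$. Every pair within a block is an edge, except the input. The base configuration is
$$\op_{o_a}=-2,\qquad\op_{o_b}=2,\qquad\op_{a_i}=\op_{b_j'}=-1,\qquad\op_{a_i'}=\op_{b_j}=4.$$
The input and output ports are $(a_+,a_+')$ and $(a_-,b_-)$. The frame is $\{o_a,o_b,a_+,b_+\}$.

\medskip\noindent
\emph{Type II} ($r=2$, $e=1$). The two blocks are $A:=\{a_\pm,a_\pm'\}$ and $B:=\{b_\pm,b_\pm'\}$. Every pair within $A$ is an edge, except the input. The frame consists of four more vertices $c_1,\dots,c_4$, each adjacent to all of $B$. The base configuration is
\begin{gather*}
\op_{a_i}=(i,0),\qquad\op_{a_i'}=\op_{b_i}=(i,1),\qquad\op_{b_i'}=(i,2),\\
\op_{c_1}=\op_{c_2}=(\tfrac54,0),\qquad\op_{c_3}=(\tfrac54,1),\qquad\op_{c_4}=(-\tfrac54,0).
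\end{gather*}
The input and output ports are $(a_+,a_+',a_-)$ and $(a_-,b_-,a_+)$.

\medskip
To pass from dimension $r$ to $r+1$, replace each $\op_v$ by $(1,\op_v)$, and add at the origin a new vertex, called an \emph{apex}, adjacent to all others. Append the apex to every block, to both ports and to the frame. This defines Type~I for all $r\geq1$ and Type~II for all $r\geq2$.

Each port then has $r+1$ affinely independent base points, and all its pairs but the first are edges. The base points of the two ports coincide for Type~I and are mirror images for Type~II. The frame has $r+e+1$ vertices. Coincidences among the base points only simplify a Jacobian calculation; all conclusions will hold for every nearby configuration.

\begin{lemma}[Rigidity of amplifiers]\label{lem:ggr}
Both amplifiers are generically globally rigid in $\R^r$.
\end{lemma}
\begin{proof}
We use Fact~\ref{fact:ggr}, by which it suffices to treat the graphs without apices. Type~I has the Hamiltonian cycle $o_a,a_+,b_-,b_-',a_-',a_-,b_+,o_b,b_+',a_+'$. For Type~II, start from the $K_{4,4}$ between $B$ and the frame, and join $a_-'$ to $b_+',b_-',b_+$. A $1$-extension on $a_-'b_+$ adds $a_+$, with third neighbour $b_-$. Restore the edge $a_-'b_+$, and use a second $1$-extension on it to add $a_-$, with third neighbour $a_+$. Finally add $a_+'$, which has degree four.
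\end{proof}

Each block has $r+2$ vertices whose base points affinely span $\R^r$. For $p$ near $\op$ it therefore supports a non-zero vector $z$ with
$$\sum_vz_v=0,\qquad\sum_vz_vp_v=0,$$
which is unique up to scale and may be chosen to depend smoothly on $p$. We call $z$ the \emph{dependency} of the block. Its entries at the vertices of the block other than the apices are non-zero, as this is so at $\op$.

\begin{lemma}[A hidden relation]\label{lem:hidden}
Let $p$ be near $\op$. If a symmetric matrix $\Delta$ vanishes on the bars and in the rows of the apices, and $\Delta z=0$ for the dependency $z$ of each block, then $\Delta$ vanishes on the output.
\end{lemma}
\begin{proof}
Since the apex columns of $\Delta$ vanish, we may delete the apex entries of each $z$. We then obtain a vector $h-h'\in\ker\Delta$, where the supports of $h$ and $h'$ are exactly $\{a_\pm\}$ and $\{a_\pm'\}$. For Type~II it is the dependency of $A$. For Type~I it is the combination of the two dependencies containing $o_a$ in which $o_a$ cancels. In the same way we obtain $g-g'\in\ker\Delta$, with supports $\{b_\pm\}$ and $\{b_\pm'\}$. Hence
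$$h^\trans\Delta g=h'^\trans\Delta g=h'^\trans\Delta g'.$$
The right side involves only bars, and so is zero. The left side is $h_{a_-}g_{b_-}\Delta_{a_-b_-}$.
\end{proof}

\begin{lemma}[Exact input gives exact output]\label{lem:exact}
Let $p$ be near $\op$, and let $q$ be a configuration such that $\Delta:=D(q)-D(p)$ vanishes on the edges and on the input. For Type~I, the dimension of $q$ is arbitrary. For Type~II, assume that $q$ lies in $\R^{r+1}$ and is affinely independent on the frame. Then $\Delta$ vanishes on the output.
\end{lemma}
\begin{proof}
For the dependency $z$ of a block, put $u:=\sum_vz_vq_v$. Expanding the squares gives
\begin{equation}\label{eq:affine}
(\Delta z)_w=\sum_vz_v\left(\|q_v\|^2-\|p_v\|^2\right)-2\langle u,q_w\rangle.
\end{equation}
Suppose $\Delta$ vanishes on all pairs within the block. Then $0=z^\trans\Delta z=-2\|u\|^2$, so \eqref{eq:affine} does not depend on $w$. It is zero for $w$ in the block, and thus $\Delta z=0$. The only block not covered is the one containing $B$ in Type~II. There \eqref{eq:affine} is an affine function of $q_w$ which vanishes on the frame, and the frame affinely spans $\R^{r+1}$. Again $\Delta z=0$, and Lemma~\ref{lem:hidden} applies.
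\end{proof}

\subsection{Amplification of Errors}
We first solve a second-order version of the edge equations. Given $y_v\in\R^e$ and $\phi_v\in\R^r$ for each vertex, set
$$H_{vw}:=\|y_v-y_w\|^2-\langle p_v-p_w,\phi_v-\phi_w\rangle.$$
Write $H_{\rm in}$ and $H_{\rm out}$ for the entries at the input and the output. For the dependency $z$ of a block,
\begin{equation}\label{eq:Hz}
(Hz)_w=\sum_vz_v\left(\|y_v\|^2-\langle p_v,\phi_v\rangle\right)-2\Big\langle\sum_vz_vy_v,y_w\Big\rangle+\Big\langle\sum_vz_v\phi_v,p_w\Big\rangle.
\end{equation}
If $y_v$ and $\phi_v$ are affine functions of $p_v$ on the block, only the first sum remains, and it does not depend on $w$.

\begin{lemma}[Second-order amplification]\label{lem:second}
For each amplifier there are $M\geq1$ and continuous functions $y,\phi$ of $(p,\omega)$, defined for $p$ near $\op$ and small $\omega\geq0$, such that $H$ vanishes on all edges and
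$$H_{\rm out}=\omega,\qquad0\leq H_{\rm in}\leq M\omega^2.$$
At $(p,\omega)=(\op,0)$, the points $(\op_v,y_v)$ of the frame are affinely independent.
\end{lemma}
\begin{proof}
We begin without apices, and introduce unknowns $\xi$ and a parameter $\eta$ which bends the block containing the input. Let $L_{ij}$ and $L_{ij}'$ denote the linear parts of $H_{a_ib_j}$ and $H_{a_i'b_j'}$, as functions of $(\xi,\eta)$, at $p=\op$ and $(\xi,\eta)=0$.

\emph{Type I.} Put $y_{o_a}=(\xi_5,\xi_6)$, $\phi_{o_a}=\xi_7$, $y_{o_b}=0$ and $\phi_{o_b}=0$. For any other vertex $v$, lying in a block with hub $o$, put
$$y_v=y_o+(p_v-p_o)f_v,\qquad\phi_v=\phi_o+(p_v-p_o)\|f_v\|^2,$$
where
\begin{gather*}
f_{a_i}=(i+i\xi_1+\xi_2,\ i\xi_3),\qquad f_{a_-'}=f_{a_-},\qquad f_{a_+'}=f_{a_+}+(0,\eta),\\
f_{b_j}=f_{b_j'}=(0,\ j+\xi_4).
\end{gather*}
On a block $\{o,v,w\}$ we have $H_{ov}=H_{ow}=0$ and $H_{vw}=(p_v-p_o)(p_w-p_o)\|f_v-f_w\|^2$. So $H$ vanishes on the edges within blocks, and $0\leq H_{\rm in}\leq7\eta^2$ for $p$ near $\op$. If $\eta=0$, then \eqref{eq:Hz} gives $Hz=0$ for every block.

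At $p=\op$ and $(\xi,\eta)=0$ we find $H_{a_ib_j}=5-5=0$ and $H_{a_i'b_j'}=45-45=0$, and
\begin{align*}
L_{ij}&=12\xi_1+5\xi_7+i(12\xi_2+2\xi_5)-j(12\xi_4+4\xi_6)-4ij\xi_3,\\
L_{ij}'&=12\xi_1-5\xi_7+i(12\xi_2+12\xi_5)-j(12\xi_4-6\xi_6)+36ij\xi_3+18(1+i)j\eta.
\end{align*}
In particular,
\begin{equation}\label{eq:rel1}
\sum_{i,j}ij\,(9L_{ij}+L_{ij}')=72\eta.
\end{equation}
Suppose $\eta=0$ and the seven forms belonging to the bars vanish. By \eqref{eq:rel1} so does the eighth, and comparing the coefficients of $1,i,j,ij$ gives $\xi=0$. By the implicit function theorem, the seven bar equations have a smooth solution $\xi(p,\eta)$ near $(\op,0)$. Along it, \eqref{eq:rel1} gives $\partial H_{\rm out}/\partial\eta=8$ at $(\op,0)$. The lifted frame is $(-2,0,0)$, $(2,0,0)$, $(-1,1,0)$, $(4,0,2)$, which is affinely independent.

\emph{Type II.} Let $y$ and $\phi$ vanish at $a_+,a_-,a_-'$. Put $y_{a_+'}=\eta$ and $\phi_{a_+'}=\eta^2\psi$, where $\psi$ solves $\langle p_{a_+'}-p_v,\psi\rangle=1$ for $v\in\{a_-,a_-'\}$. Then $H$ vanishes on the edges within $A$. At $\op$ we have $\psi=(\frac12,0)$ and $H_{\rm in}=\eta^2$, so $0\leq H_{\rm in}\leq2\eta^2$ for $p$ near $\op$. For $v\in B$ with $p_v=(x_1,x_2)$, put
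$$y_v=x_1+\xi_1+\xi_2x_2,\qquad\phi_v=(\xi_3x_1+\xi_4x_2+\xi_5,\ 1+\xi_6x_1+\xi_7x_2+\xi_8).$$
In addition to the seven bar equations we impose
$$\Theta:=\sum_{v\in B}z_v\left(y_v^2-\langle p_v,\phi_v\rangle\right)=0,$$
where $z$ is the dependency of $B$. By \eqref{eq:Hz}, this ensures that $Hz=0$. If $\eta=0$, then $H$ also annihilates the dependency of $A$.

At $\op$ we may take $z_{b_j}=-j$ and $z_{b_j'}=j$, which gives $\Theta=2(2\xi_2-\xi_4-\xi_6)$. At $p=\op$ and $(\xi,\eta)=0$ we have $H_{a_ib_j}=H_{a_i'b_j'}=1-1=0$. The forms $L_{ij}$ and $L_{ij}'$ are the cases $k=1$ and $k=2$ of
\begin{multline*}
-(\xi_3+k\xi_7+\xi_8)+i(k\xi_4+\xi_5)+j(2\xi_1+2k\xi_2-k\xi_4-\xi_5-\xi_6)\\
+ij\xi_3-(k-1)(1+i)j\eta.
\end{multline*}
In particular,
\begin{equation}\label{eq:rel2}
\sum_{i,j}ij\,(L_{ij}-L_{ij}')=4\eta.
\end{equation}
Suppose $\eta=0$ and the seven forms belonging to the bars vanish. Then so does the eighth, and comparing coefficients gives $\xi_2=\xi_3=\xi_4=\xi_5=\xi_7=\xi_8=0$ and $\xi_6=2\xi_1$. Together with $\Theta=0$, this forces $\xi=0$. So our eight equations have a smooth solution $\xi(p,\eta)$, along which $\partial H_{\rm out}/\partial\eta=4$ at $(\op,0)$, by \eqref{eq:rel2}.

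It remains to solve $H_{wv}=0$ for $w$ in the frame and $v\in B$. Since $Hz=0$, it suffices, for each $w$, to do so for three vertices $v$. At the base, with $\op_w=(x_1,x_2)$, $\op_v=(j,k)$ and $\phi_w=(\alpha,\beta)$, the equation reads
$$(y_w-j)^2-(x_1-j)\alpha-(x_2-k)(\beta-1)=0.$$
It holds for all four $v$ when $\beta=1$, $\alpha=2y_w$ and $y_w^2+1=2x_1y_w$. We may thus take $y_w=2,\frac12,2,-2$ for $w=c_1,c_2,c_3,c_4$, which makes the lifted frame affinely independent. The linearization in $(y_w,\alpha,\beta)$ is
$$2(y_w-j)\dot y-(x_1-j)\dot\alpha-(x_2-k)\dot\beta.$$
This is affine in $(j,k)$. If it vanishes at three of the four points, then $\dot\beta=0$, $\dot\alpha=2\dot y$ and $(y_w-x_1)\dot y=0$. As $y_w\neq x_1$, the implicit function theorem extends $(y_w,\phi_w)$ to all $(p,\eta)$ near $(\op,0)$.

\emph{Choice of $\eta$.} In both types, $H$ now vanishes on all edges. By Lemma~\ref{lem:hidden}, $H_{\rm out}=0$ when $\eta=0$, for every $p$ near $\op$. Since $\partial H_{\rm out}/\partial\eta\geq1$ near $(\op,0)$, the equation $H_{\rm out}=\omega$ has a continuous solution with $0\leq\eta(p,\omega)\leq\omega$. Hence $0\leq H_{\rm in}\leq7\omega^2$.

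\emph{Adding an apex.} Suppose the lemma holds in dimension $r$, and let $p^*$ be near the base configuration in dimension $r+1$. After a translation, the new apex is at the origin and $p_v^*=\rho_v(1,p_v)$ for the other vertices, with $\rho_v$ near $1$ and $p$ near $\op$. Let $y^*$ and $\phi^*$ vanish at the new apex, and elsewhere put
$$y_v^*=\rho_vy_v,\qquad\phi_v^*=\rho_v\left(\|y_v\|^2-\langle p_v,\phi_v\rangle,\ \phi_v\right).$$
Then $\langle p_v^*,\phi_v^*\rangle=\|y_v^*\|^2$, so $H^*$ vanishes in the row of the new apex. For the other entries,
$$H_{vw}^*=\langle p_v^*,\phi_w^*\rangle+\langle p_w^*,\phi_v^*\rangle-2\langle y_v^*,y_w^*\rangle=\rho_v\rho_wH_{vw}.$$
Replacing $\omega$ by $\omega/(\rho_{a_-}\rho_{b_-})$ and enlarging $M$ completes the induction. The lifted frame stays affinely independent, as the new apex is its only point with first coordinate zero.
\end{proof}

The argument of Theorem~\ref{th:tangent} turns these solutions into exact configurations.

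\begin{lemma}[Exact amplification]\label{lem:amplify}
For each amplifier there are $\delta,c>0$ and $M\geq1$ as follows. If $\max_v\|p_v-\op_v\|<\delta$, $0<\tau\leq\delta$ and $0\leq\omega\leq\delta$, then there is a configuration $q$ in $\R^{r+e}$ for which $\Delta:=D(q)-D(p)$ vanishes on all edges and
$$\Delta_{\rm out}=\tau^2\omega,\qquad0\leq\Delta_{\rm in}\leq M\tau^2\omega^2,\qquad\|\Delta\|\leq M\tau^2.$$
Moreover, the scatter matrix of $q$ on the frame is at least $c\tau^2I$.
\end{lemma}
\begin{proof}
Take $y,\phi$ from Lemma~\ref{lem:second}. For small $\delta$, the map $p'\mapsto p-\frac{\tau^2}4\phi(p',\omega)$ sends the set $\{p':\max_v\|p_v'-\op_v\|\leq2\delta\}$ continuously into itself. Let $p'$ be a fixed point, and evaluate $y$, $\phi$ and $H$ at $(p',\omega)$. Put
$$q_v:=\left(p_v'-\tfrac{\tau^2}4\phi_v,\ \tau y_v\right).$$
Since $p_v=p_v'+\frac{\tau^2}4\phi_v$, expanding the squares gives $\Delta=\tau^2H$. This proves the claims about $\Delta$, after enlarging $M$. If the last $e$ coordinates of $q$ are divided by $\tau$, the frame becomes a small perturbation of a fixed non-degenerate simplex in $\R^{r+e}$. Its scatter matrix is then at least $cI$, which gives the last claim.
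\end{proof}

\subsection{Chains of Amplifiers}
\begin{proof}[Proof of Theorem~\ref{th:main}]
Use Type~I if $s\geq r+2$ and Type~II if $s=r+1$. In either case $r+e\leq s$. Take $\ell$ copies, and identify the output port of the $k$th with the input port of the $(k+1)$st. Add the input of the first copy as an edge, and call the resulting graph $G$. It has $8\ell+r+1$ or $9\ell+r+1$ vertices, and is generically globally rigid by Lemma~\ref{lem:ggr} and Fact~\ref{fact:ggr}. The base configurations of the copies fit together to give $\op$, provided that for Type~II every second copy is reflected. Choose $\delta$ so that Lemmas~\ref{lem:exact} and \ref{lem:amplify} apply to each copy and the ports remain affinely independent. This choice does not depend on $\ell$.

Put $\omega_\ell:=\omega/M$. For $k=\ell,\dots,1$, apply Lemma~\ref{lem:amplify} to the $k$th copy with output error $\tau^2\omega_k$, and let $\tau^2\omega_{k-1}$ be its input error. Then $0\leq M\omega_{k-1}\leq(M\omega_k)^2$. So every $\omega_k$ is at most $\delta$, and $\omega_0\leq\omega^{2^\ell}$. Identified ports have the same pairwise distances in the two copies concerned, and each copy meets the union of the later ones only in its output port. Moving the copies by isometries of $\R^{r+e}$, we obtain a configuration $q$ of $G$. Set $X:=D(q)\in C_2$.

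(a) The only edge with an error is the input of the first copy, and the error is $\tau^2\omega_0$.

(b) Let $D(q')\in C_1\cap C_2$, with $q'$ in $\R^s$. Suppose $q'$ is affinely dependent on the frame of some copy. The scatter matrix of $q'$ on that frame has rank less than $r+e$, whereas that of $q$ has $r+e$ eigenvalues of size at least $c\tau^2$. Fact~\ref{fact:edm}, applied to the frame, and Weyl's inequality give $\|X-D(q')\|\geq c\tau^2$. Otherwise Lemma~\ref{lem:exact} applies to each copy in turn, and shows that $D(q')$ agrees with $D(p)$ on the last output. Then $\|X-D(q')\|\geq\tau^2\omega/M$. Decreasing $c$ proves (b).

(c) Adding points can only increase a scatter matrix. So the scatter matrix of $q$ is at least $c\tau^2I$, and Fact~\ref{fact:edm} applies.

(d) Up to translation the configurations $q$ are bounded. In any limit with $\tau\to0$, each copy is congruent to its placement under $p$. Consecutive copies share a port, whose points affinely span each of them. The whole limit is therefore congruent to $p$.

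Finally, suppose \eqref{eq:holder} holds near $D(p)$. By (d), we can fix $\tau$ so that it applies to $X_{\tau,\omega}$ for all $\omega$. By (a) and (b), $c\tau^2\omega\leq\kappa(2\tau^2\omega^{2^\ell})^\gamma$. Letting $\omega\to0$ gives $\gamma\leq2^{-\ell}$.
\end{proof}

\begin{remark}[Open sets cannot be replaced by sets of full measure]
A generically globally rigid graph also has a non-empty open set of configurations at which \eqref{eq:edm} is uniquely solvable for every $s$ \cite{CGT}. By Theorem~\ref{th:regular}, linear regularity holds at almost all of these. For the graphs of Theorem~\ref{th:main}, both kinds of behaviour occur on sets of positive measure.
\qede\end{remark}

\section{Implications and Applications}\label{sec:application}

\subsection{Semi-Definite Relaxations and Random Configurations}
\begin{corollary}[Singularity degree of generic frameworks]\label{cor:sd}
For all $r,\ell\geq1$ there is a graph on $n=8\ell+r+1$ vertices, and a non-empty open set of configurations in $\R^r$, at which the singularity degree is at least $\ell$. In particular, the singularity degree of generic frameworks can grow linearly with $n$, which is the largest possible order.
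\end{corollary}
\begin{proof}
Apply Theorem~\ref{th:main} with $s=n-1$ to configurations with distinct points, and use Remark~\ref{re:transfer} and Fact~\ref{fact:sturm}.
\end{proof}

\begin{remark}[Positive semi-definite matrix completion]
Suppose $G$ has an apex $o$. The linear change of variables from $D(q)$ to the Gram matrix of the vectors $q_v-q_o$ turns the edge constraints into the specification of all diagonal and some off-diagonal entries. Our graphs have an apex whenever $2\leq r<s$ and $(r,s)\neq(2,3)$. For these values, the bound $2^{-\ell}$ on the exponent therefore holds for \eqref{eq:sdp}, on an open set of matrices $\oP$, with a map $\cA$ that only samples entries. Likewise, Corollary~\ref{cor:sd} holds for positive semi-definite completion in every rank $r\geq2$.
\qede\end{remark}

The radius $\delta$ in Theorem~\ref{th:main} does not depend on $\ell$. As a result, irregularity can also be typical for independent random points.

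\begin{corollary}[Random configurations]
Let $1\leq r<s$ with $(r,s)\neq(1,2)$, and let the points $p_v$ be independent with a common positive continuous density on $\R^r$. There are $\beta>0$ and generically globally rigid graphs $G_n$ on $n$ vertices such that, with probability tending to one, the pair \eqref{eq:edm} is not H\"older regular at $D(p)$ with any exponent greater than $n^{-\beta}$.
\end{corollary}
\begin{proof}
Let $\ell=\lfloor\beta'\log n\rfloor$, and take as many disjoint copies of the graph $G$ of Theorem~\ref{th:main} as fit on $n$ vertices. Call the first input port of a copy its \emph{root}; it is a clique on $r+1$ vertices. Join all roots and all unused vertices into one clique. The resulting graph $G_n$ is generically globally rigid by Fact~\ref{fact:ggr}.

Each copy satisfies the hypothesis of Theorem~\ref{th:main} independently, with probability at least $\theta^{9\ell+r+1}$, where $\theta>0$ depends only on $r$ and the density. If $\beta'$ is small, this exceeds $n^{-1/2}$ for large $n$. So, with probability tending to one, some copy satisfies the hypothesis.

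Fix such a $p$, and take the configuration giving $X_{\tau,\omega}$ on that copy. The squared side lengths of its root are within $\tau^2\omega^{2^\ell}$ of those of a fixed non-degenerate simplex. After an isometry of $\R^s$, the root is therefore within $O(\tau^2\omega^{2^\ell})$ of its true position. Leave all vertices outside the copy at their true positions. The resulting distance matrix lies in $C_2$ and is within $O(\tau^2\omega^{2^\ell})$ of $C_1$. It satisfies (b), since solutions for $G_n$ restrict to solutions for $G$, and it satisfies (d), since the root affinely spans $\R^r$. As before, the exponent is at most $2^{-\ell}$.
\end{proof}

\subsection{Projection Methods}
We consider alternating projections and the Douglas--Rachford method, which select, respectively,
$$x_{k+1}\in P_{C_2}P_{C_1}x_k,\qquad x_{k+1}\in\tfrac12\left(x_k+R_{C_2}R_{C_1}x_k\right).$$
For $s<m$, the set $\cS_s$ is not prox-regular at matrices of rank less than $s$ \cite[Prop.~4.5]{Tam}. The following estimate, in the spirit of \cite{HL}, holds at every non-zero rank.

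\begin{lemma}[Reflections in $C_2$]\label{lem:reflect}
Let $C_2$ be as in \eqref{eq:sdp} or \eqref{eq:edm}. Let $X_0\in C_2$, and suppose the positive eigenvalues of $X_0$, respectively $\widehat{X_0}$, are at least $\lambda>0$. If $X\in P_{C_2}(Z)$, $N:=Z-X$ and $\rho:=\|Z-X_0\|$, then
\begin{equation}\label{eq:normal}
\langle N,X_0-X\rangle\leq\|N\|\,\|X-X_0\|^2/\lambda\leq4\rho^3/\lambda,
\end{equation}
and $\|2X-Z-X_0\|^2=\rho^2+4\langle N,X_0-X\rangle\leq(\rho+8\rho^2/\lambda)^2$.
\end{lemma}
\begin{proof}
The set $C_2$ in \eqref{eq:edm} is isometric to $\cS_s\times\R^n$, so it suffices to treat $\cS_s$. The formula for the projection \cite[Prop.~3.11]{Tam} gives $NX=XN=0$. With $X_0^\dagger$ the pseudo-inverse,
$$\langle N,X_0-X\rangle=\langle N,X_0\rangle=\langle N,(X_0-X)X_0^\dagger(X_0-X)\rangle.$$
This gives \eqref{eq:normal}, because $\|N\|\leq\rho$ and $\|X-X_0\|\leq2\rho$. The rest follows by expanding the square.
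\end{proof}

\begin{theorem}[Convergence at generic isolated solutions]\label{th:converge}
Fix $r\leq s$, and a map $\cA$ or a graph $G$. For almost every $\oP$, respectively $p$, the following holds whenever $\oX$ is an isolated point of $C_1\cap C_2$. If $x_0$ is sufficiently close to $\oX$, alternating projections converge linearly to $\oX$, and every Douglas--Rachford sequence is bounded and satisfies $\sum_k\|P_{C_1}x_k-\oX\|^2<\infty$.
\end{theorem}
\begin{proof}
By Theorem~\ref{th:regular}, there is a $\kappa\geq1$ with $\|X-\oX\|\leq\kappa\max_i\dist(X,C_i)$ near $\oX$. We apply Lemma~\ref{lem:reflect} with $X_0=\oX$.

For alternating projections take $Z=P_{C_1}x_k$, so that $\rho\leq\|x_k-\oX\|$ and $\|N\|\geq\rho/\kappa$. Then
$$\|X-\oX\|^2=\rho^2-\|N\|^2+2\langle N,\oX-X\rangle\leq(1-\kappa^{-2}+8\rho/\lambda)\rho^2,$$
which gives linear convergence near $\oX$.

For the Douglas--Rachford method take $Z=R_{C_1}x_k$. Again $\rho\leq\|x_k-\oX\|$, and $d_k:=x_{k+1}-x_k$ equals $X-P_{C_1}x_k$. Hence $\|X-\oX\|\leq\kappa\|d_k\|$. By the parallelogram law and Lemma~\ref{lem:reflect},
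$$\|x_{k+1}-\oX\|^2+\|d_k\|^2\leq\|x_k-\oX\|^2+2\rho\kappa^2\|d_k\|^2/\lambda.$$
Near $\oX$ the last term is at most $\frac12\|d_k\|^2$. So $\|x_k-\oX\|$ is non-increasing and $\sum_k\|d_k\|^2<\infty$. Finally, $\|P_{C_1}x_k-\oX\|\leq(\kappa+1)\|d_k\|$.
\end{proof}

With the rank bound $r$, Theorem~\ref{th:converge} applies to almost every instance constructed in Section~\ref{sec:irregular}. With the larger bound $s$, the same data behave very differently.

\begin{theorem}[Doubly exponential stagnation]\label{th:slow}
Let $r,s,G$ and $p$ be as in Theorem~\ref{th:main}, with $\ell\geq2$. There is a $c'>0$, depending only on $r$, with the following property. For each $\tau\in(0,\delta]$ there is a starting point $x_0$, tending to $D(p)$ as $\tau\to0$, such that both methods satisfy
$$\min\{\dist(x_k,C_1\cap C_2),\ \dist(P_{C_1}x_k,C_1\cap C_2)\}\geq c'\tau^2\quad\text{whenever }k+1\leq c'2^{2^\ell},$$
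for every choice of projections.
\end{theorem}
\begin{proof}
Take $\omega:=\min\{\delta,c/2\}$ and $x_0:=X_{\tau,\omega}$. Put $\epsilon:=2\tau^2\omega^{2^\ell}$ and $\lambda:=c\tau^2$, so that $\dist(x_0,C_1)\leq\epsilon$ and Lemma~\ref{lem:reflect} applies with $X_0=x_0$. Let $\sigma_k:=\|x_k-x_0\|+2\epsilon$. Since $C_1$ is convex, both $P_{C_1}x_k$ and $R_{C_1}x_k$ are within $\sigma_k$ of $x_0$. As $P_{C_2}=\frac12(I+R_{C_2})$, the lemma gives, for either method,
$$\sigma_{k+1}\leq\sigma_k+2\epsilon+4\sigma_k^2/\lambda.$$
By induction, $\sigma_k\leq3(k+1)\epsilon\leq\frac12\sqrt{\lambda\epsilon}$ as long as $k+1\leq\frac16\sqrt{\lambda/\epsilon}$. Now
$$\tfrac12\sqrt{\lambda\epsilon}\leq\tau^2\omega^2\leq\tfrac12c\tau^2\omega,\qquad\sqrt{\lambda/\epsilon}=\sqrt{c/2}\;\omega^{-2^{\ell-1}}\geq\sqrt{c/2}\;2^{2^\ell}.$$
The result follows from Theorem~\ref{th:main}(b).
\end{proof}

For $\tau=\delta$, the accuracy in Theorem~\ref{th:slow} does not depend on the size of the instance. The starting point satisfies the rank constraint and has a doubly exponentially small residual, although it is at a constant distance from every solution. A small residual therefore does not certify proximity to a solution, even for generic data.

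\section{Conclusion}
For low-rank positive semi-definite feasibility, a generic true solution guarantees linear regularity when the rank bound is exact or the solution is isolated. Otherwise, distance matrix reconstruction can have exponentially small H\"older exponents on open sets of configurations, and its convex relaxation can have singularity degree proportional to the number of points.

Two questions remain. We do not know whether arbitrarily small exponents occur on open sets in the one excluded case $(r,s)=(1,2)$. Also, our graphs are constructed explicitly, and it would be of interest to know whether the same behaviour occurs when the observed distances are those below a fixed cutoff, as in molecular conformation.

\begin{thebibliography}{99}
\bibitem{AHO} F.~Alizadeh, J.-P.~A. Haeberly and M.~L. Overton. Complementarity and nondegeneracy in semidefinite programming. \emph{Math. Program.} 77 (1997), 111--128.
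\bibitem{AR} L.~Asimow and B.~Roth. The rigidity of graphs. \emph{Trans. Amer. Math. Soc.} 245 (1978), 279--289.
\bibitem{BCR} J.~Bochnak, M.~Coste and M.-F. Roy. \emph{Real Algebraic Geometry}. Springer, 1998.
\bibitem{Connelly} R.~Connelly. Generic global rigidity. \emph{Discrete Comput. Geom.} 33 (2005), 549--563.
\bibitem{CG} R.~Connelly and S.~J. Gortler. Iterative universal rigidity. \emph{Discrete Comput. Geom.} 53 (2015), 847--877.
\bibitem{CGT} R.~Connelly, S.~J. Gortler and L.~Theran. Generically globally rigid graphs have generic universally rigid frameworks. \emph{Combinatorica} 40 (2020), 1--37.
\bibitem{CW} R.~Connelly and W.~Whiteley. Global rigidity: the effect of coning. \emph{Discrete Comput. Geom.} 43 (2010), 717--735.
\bibitem{GT} S.~J. Gortler and D.~P. Thurston. Characterizing the universal rigidity of generic frameworks. \emph{Discrete Comput. Geom.} 51 (2014), 1017--1036.
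\bibitem{Hendrickson} B.~Hendrickson. Conditions for unique graph realizations. \emph{SIAM J. Comput.} 21 (1992), 65--84.
\bibitem{HL} R.~Hesse and D.~R. Luke. Nonconvex notions of regularity and convergence of fundamental algorithms for feasibility problems. \emph{SIAM J. Optim.} 23 (2013), 2397--2419.
\bibitem{JJ} B.~Jackson and T.~Jord\'an. Connected rigidity matroids and unique realizations of graphs. \emph{J. Combin. Theory Ser. B} 94 (2005), 1--29.
\bibitem{Phan} H.~M. Phan. Linear convergence of the Douglas--Rachford method for two closed sets. \emph{Optimization} 65 (2016), 369--385.
\bibitem{Schoenberg} I.~J. Schoenberg. Remarks to Maurice Fr\'echet's article ``Sur la d\'efinition axiomatique d'une classe d'espaces distanci\'es vectoriellement applicable sur l'espace de Hilbert''. \emph{Ann. of Math.} 36 (1935), 724--732.
\bibitem{Sturm} J.~F. Sturm. Error bounds for linear matrix inequalities. \emph{SIAM J. Optim.} 10 (2000), 1228--1248.
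\bibitem{Tam} M.~K. Tam. Regularity properties of non-negative sparsity sets. arXiv:1607.05924, 2016.
\bibitem{Tanigawa} S.~Tanigawa. Singularity degree of the positive semidefinite matrix completion problem. \emph{SIAM J. Optim.} 27 (2017), 986--1009.
\bibitem{WW} F.~Wang and H.~Wolkowicz. Singularity degree of non-facially exposed faces. arXiv:2211.00834, 2022.
\end{thebibliography}

\end{document}
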